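# Dynamic Pricing with Endogeneity and Carryover: Minimax Regret via Matched Price Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nambiar, Simchi-Levi and Wang showed that independent price shocks remove the cost of price endogeneity when a price affects demand only in its own period. We determine the optimal regret when prices also affect later demand. Demand is an unknown time-invariant linear filter of prices, obeying a law of demand, plus an arbitrary bounded hidden sequence fixed in advance. Price ranges may depend on that sequence and have width bounded below. For $N$ periods, $m\ge2$ features and memory $2\le L\le N$, the minimax regret against the best feasible linear pricing rule is $\min\{N,\sqrt{LN}+mL\}$ up to logarithmic factors. Our algorithm matches the spectrum of its shocks to that of past demand. It learns the response to price uniformly over frequencies with error $\tilde O(\sqrt{L/N})$, whereas every experiment drawn in advance has worst-case error $\tilde\Omega(\min\{1,L/\sqrt N\})$. For a fixed number $m\ge2$ of features, which may include past sales and prices, we also find the minimax regret for every rate of memory decay and the cost of not knowing that rate, again up to logarithms.

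**Keywords:** revenue management; pricing; endogeneity; carryover; experimental design; minimax regret.

## 1 Introduction

Prices are often correlated with determinants of demand that the seller's model omits, and regression on such prices is biased. Nambiar, Simchi-Levi and Wang [NSW16] proposed a remedy suited to dynamic pricing. Their Random Price Shock (RPS) algorithm perturbs each price by an independent coin flip and uses the flip as an instrument. Its regret is $O(\sqrt N)$, the rate that is optimal without endogeneity. In their model, endogeneity and misspecified features therefore do not change the order of regret.

This conclusion is proved for a market without memory. In many markets a discount changes later demand, because customers stock up [HN06] or revise their reference prices [dBK22]. Regressing today's demand on today's shock then measures only the immediate response. To measure the rest, the seller must let shocks persist. But omitted factors such as fashion and reputation persist too, so the slow shocks that reveal carryover resemble the variation that randomization was meant to remove.

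Features make this harder. A constant price depends on one long-run slope. A rule that follows a weekly feature depends on the response at the weekly frequency, and future features may vary at any frequency. The seller must decide where to experiment without knowing which frequencies will matter or which will be obscured.

This paper determines the regret that can be achieved in this situation and gives shocks that achieve it.

### 1.1 Literature Review

For linear demand without features, the optimal regret has order $\sqrt N$ [KZ14, NSW16]. The journal version [NSW19] of [NSW16] also covers price ladders and features that are not i.i.d. Later work treats partially linear demand [BSW22], dimension-free rates [CDFW24] and changing parameters [JZ26]. These models have no carryover. Learning with intertemporal effects has been studied for structured reference-price models [dBK22, AT24] and for purchase-driven state dynamics [ZLZ26], under stochastic models of the remaining demand. We leave both the lag profile and the omitted demand unspecified.

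Two other literatures are close to our problem.

- *Experiments over time.* Switchback designs estimate a treatment contrast under carryover [BSZ23, HW22]. Liang and Recht [LR23] study a linear impulse response with arbitrary fixed errors and independent treatments, which is essentially our demand equation. These papers estimate prescribed effects. We need uniform accuracy over frequencies, and we account for lost revenue.

- *System identification and control.* Under white noise, a filter of length $L$ can be learned uniformly over frequencies with error $\tilde O(\sqrt{L/N})$ [TBPR17]. Independent random inputs give consistent estimates under arbitrary disturbances [GP93, SBR19]. They also give $\sqrt N$ regret for geometrically stable systems with strongly convex losses, with polynomial dependence on the stability parameters [Sim20]. For stationary noise with known spectrum, classical asymptotic variance formulas suggest an input spectrum proportional to the noise spectrum [Lju99]. Adaptive inputs for stochastic systems are analyzed in [WJ20].

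We take the use of shocks as instruments from [NSW16] and the principle of spectral matching from classical input design. We also use Huber's estimator [Hub64], Lepski's selection method [Lep90], an online Newton update [HAK07] and interleaving for delayed feedback [WO02]. Our regret lower bounds adapt the uninformative-price argument of [BR12] and its feedback version in [SF20].

### 1.2 Overview of Contributions

We propose the Matched Price Shock (MPS) algorithm and prove three results under the assumptions of Section 2.

1. **Finite memory.** For $m\ge2$ features and memory $2\le L\le N$, the minimax regret is $\tilde\Theta(\min\{N,\sqrt{LN}+mL\})$ (Theorems 1 and 2). No distributional or eigenvalue assumption is placed on the features.

2. **The instrument must respond to the data.** Our shocks learn the whole frequency response to accuracy $\varepsilon$ in $\tilde O(L/\varepsilon^2)$ periods, for every bounded hidden sequence. This is the rate known for white noise. For small $\varepsilon$, every design drawn in advance needs $\tilde\Omega(L^2/\varepsilon^2)$ periods (Theorem 3).

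3. **Long and unknown memory.** For fixed $m\ge2$, with features allowed to depend on past sales and prices, every policy is matched up to logarithms by MPS with a single budget, simultaneously for all decay rates (Theorem 4). If the carryover beyond lag $L$ is at most $L^{-\alpha}$, the minimax regret is $\tilde\Theta(N^{(1+2\alpha)/(1+4\alpha)})$.

The main new ingredient is a matching rule that works for each individual hidden sequence, without stationarity. To our knowledge, none of these three statements was known.

### Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The letters $c,C$ denote positive absolute constants. Tildes on $O,\Omega,\Theta$ hide powers of $\log N$ and the constants $\mu,\delta$ of Section 2. Put $\Lambda=\lceil4\log(2N)\rceil$, and let $\mathrm{clip}_a$ denote projection onto $[-a,a]$.

A *kernel* is a summable real sequence $g=(g_0,g_1,\dots)$, and $e_k$ is the unit impulse at lag $k$. Define

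$$\hat g(\omega)=\sum_{k\ge0}g_ke^{-\mathrm ik\omega},\qquad \|g\|_*=\sup_\omega|\hat g(\omega)|.$$

The corresponding capital letter denotes the $N\times N$ lower triangular matrix with entries $G_{ts}=g_{t-s}$. Parseval's identity gives

$$\max\{\|Gv\|,\|G^Tv\|\}\le\|g\|_*\|v\|,\qquad v^TGv\le\Big(\sup_\omega\mathrm{Re}\,\hat g(\omega)\Big)\|v\|^2.\tag{1}$$

## 2 Model

There are $N\ge2$ periods. In period $t$ the seller sees a feature vector $x_t\in[-1,1]^m$, whose first coordinate is 1, and a price range $[\underline p_t,\bar p_t]\subseteq[0,1]$. She posts a price $p_t$ in this range and observes

$$d_t=f_t+\sum_{k=0}^{t-1}h_kp_{t-k}.\tag{2}$$

The kernel $h$ and the *hidden demand* $f_t$ are unknown. The term $f_t$ includes nonlinear feature effects, unobserved quality, noise and the influence of prices posted before period 1. We assume the following.

- **(A1)** The sequence $f$ and the price ranges are fixed in advance, with $|f_t|\le1$ and $\bar p_t-\underline p_t\ge2\delta$. They are otherwise arbitrary.
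- **(A2)** The kernel satisfies $\sum_k|h_k|\le1$ and $\mathrm{Re}\,\hat h(\omega)\le-\mu$ for all $\omega$.

The seller knows $N$, $\delta\in(0,1/2]$ and $\mu\in(0,1/4]$. Random sequences that are independent of her coin flips are covered by conditioning, whatever their dependence on one another or across time. Assumption (A2) is a law of demand for price paths: by (1), a price change $v$ causes a demand change $Hv$ with $v^THv\le-\mu\|v\|^2$.

Features may be arbitrary functions of past prices and demands. We call them *fixed* if they do not depend on this history. Define the tail

$$\tau_h(L)=\sum_{k\ge L}|h_k|.$$

The market has *memory $L$* if $\tau_h(L)=0$. Memory 1 gives the demand equation of [NSW16]. That paper allows narrow price ranges and unbounded noise, which (A1) excludes.

### Example: Reference Prices

Suppose that $d_t=f_t-bp_t+\kappa(r_t-p_t)$, where $b,\kappa>0$ and $r_t=\sum_{k\ge1}w_kp_{t-k}$ for unknown nonnegative weights summing to one. Then $\mathrm{Re}\,\hat h\le-b$, so (A2) holds after a change of units. The weights need not be geometric or monotone.

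### 2.1 Pricing Policies and Regret

A policy chooses $p_t$, possibly at random, from the history and the current features and range. The revenue of a price path $u$, including its own carryover, is

$$R(u)=f^Tu+u^THu.$$

Let $X$ be the matrix with rows $x_t^T$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le N$ and $x_t^T\theta\in[\underline p_t,\bar p_t]$ for all $t$. We assume that $\Theta$ is nonempty, as it is when the midpoint of the range is a feature. Define

$$\mathrm{Regret}(N)=\mathrm E\Big[\max_{\theta\in\Theta}R(X\theta)-R(p)\Big].$$

For fixed features this is the usual counterfactual comparison with the best linear rule. For history-dependent features, the rule is evaluated on the features actually recorded.

### 2.2 How Endogeneity and Carryover Interact

Prices can be correlated with omitted demand through the ranges and the features, as in [NSW16]. When $f$ persists there is a third channel, since a price that reacts to past sales also reacts to current hidden demand. Without these channels, carryover is inexpensive.

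**Proposition 1.** *Suppose that the $f_t$ are i.i.d. in $[-1,1]$, the features are constant, the ranges are $[0,1]$, and $h$ satisfies (A2) with known memory $L$. Some policy has expected revenue within $O(\sqrt N/\mu+L)$ of the best policy that knows $h$ and the law of $f_t$.*

In the general model, the sum $\sqrt N+L$ is replaced by the product $\sqrt{LN}$.

## 3 Matched Price Shock Algorithm

MPS experiments for $B$ periods and then learns a pricing rule. Its basic experiment, Algorithm 1, proceeds in rounds. Each round adds a sum of sinusoids with independent random signs to the midpoint price. The first half of the round lets the carryover settle, and the second half measures the response. The weight of a frequency grows with the demand power previously seen at that frequency.

---

**Algorithm 1** Probe$(L,T)$, for $1296\Lambda L\le T\le N$.

Set $n=8L$, $J=\lfloor T/(2n)\rfloor$, $\gamma=\delta/(2\sqrt\Lambda)$ and $K=8\Lambda/\delta$. For $r=0,\dots,n/2$, set $\omega_r=2\pi r/n$ and $\lambda_{1r}=1$. Let $\nu_r=1$ for $r\in\{0,n/2\}$ and $\nu_r=1/2$ otherwise.

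**For** rounds $j=1,\dots,J$, each with $2n$ periods indexed by $s=-n,\dots,n-1$:

1. Draw independent uniform signs $\xi_{jr}$, and set
$$\Delta p_{js}=\frac{\gamma}{\sqrt n}\sum_r\xi_{jr}\sqrt{\lambda_{jr}}\cos(\omega_rs).$$
2. In period $s$, post the midpoint of the range plus $\mathrm{clip}_\delta(\Delta p_{js})$, and observe $d_{js}$.
3. For each $r$, compute
$$Y_{jr}=\frac1{\sqrt n}\sum_{s=0}^{n-1}d_{js}e^{-\mathrm i\omega_rs},\qquad Z_{jr}=\frac{\xi_{jr}Y_{jr}}{\gamma\nu_r\sqrt{\lambda_{jr}}},\qquad \lambda_{j+1,r}=\lambda_{jr}+\frac{|Y_{jr}|^2}{4J}.$$

**Output** complex numbers $\tilde v_r$. The real part of $\tilde v_r$ is any root $z$ of $\sum_j\mathrm{clip}_{3K}(\mathrm{Re}\,Z_{jr}-z)=0$. The imaginary part is defined in the same way.

---

For the output of a probe at scale $L$, write $D_L(g)=\max_r|\hat g(\omega_r)-\tilde v_r|$.

---

**Algorithm 2** MPS with integer budget $1\le B\le N$.

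**Experiment.** Set $T=\lfloor B/\Lambda\rfloor$. Let $\mathcal L$ consist of the numbers $L=1,2,4,\dots$ with $1296\Lambda L\le T$. If $\mathcal L$ is empty, post midpoints throughout. Otherwise run Probe$(L,T)$ for each $L\in\mathcal L$, and then post midpoints through period $B$.

**Fit.** Put
$$\rho_L=\sqrt L\left(\frac{600\Lambda^{3/2}}{\delta\sqrt T}+\sqrt{\frac mN}\right).$$
Over $L\in\mathcal L$ and kernels $g$ of memory $L$, let $(\tilde L,\tilde h)$ minimize
$$\rho_L+\max_{L'\in\mathcal L,\ L'\ge L}\big(D_{L'}(g)-\rho_{L'}\big)_+.\tag{3}$$

**Price.** Initialize $A_t^-=N^{-2}I$ and $\theta_t'=0$ for $B<t\le B+\tilde L$. For each $t>B$:

1. Let $\theta_t$ be the projection of $\theta_t'$ onto $\{\theta:x_t^T\theta\in[\underline p_t,\bar p_t]\}$ in the norm $\|v\|_{A_t^-}=(v^TA_t^-v)^{1/2}$. Post $p_t=x_t^T\theta_t$.
2. At the end of period $t+\tilde L-1$, set $A_t=A_t^-+x_tx_t^T$ and
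$$\tilde M_t=d_t+\mathrm{clip}_1\Big(\sum_{k<\tilde L}\tilde h_kp_{t+k}\Big),\qquad \theta'_{t+\tilde L}=\theta_t+\frac{\tilde M_t}{\mu}A_t^{-1}x_t,\qquad A^-_{t+\tilde L}=A_t.$$

---

The probes fit within the budget because $|\mathcal L|\le\Lambda$. For each $L$, (3) is a convex program in $g$. The number $\tilde M_t$ estimates the marginal revenue of $p_t$, including its effect on later sales. Unlike RPS, the algorithm has a separate experimental phase.

### 3.1 Theoretical Analysis of Regret

**Theorem 1.** *Under (A1) and (A2), MPS with budget $B$ satisfies*

$$\mathrm{Regret}(N)\le3B+\frac{C\Lambda^5}{\mu\delta^2}\min_{L\ge1}\left\{\frac{LN}{B}+mL+N\tau_h(L)^2\right\}.$$

*In particular, for memory $L\le N$, the budget $B=\lceil\sqrt{LN}\rceil$ gives regret $\tilde O(\min\{N,\sqrt{LN}+mL\})$.*

The central step is a counting argument. Call a round noisy at frequency $\omega_r$ if $|Y_{jr}|^2$ is much larger than $\lambda_{jr}$. Every noisy round multiplies the weight by a fixed factor, and bounded demand caps the weight. So each frequency is quiet in at least half of the rounds, however the hidden demand moves. The random signs make the errors in the other rounds symmetric, and the clipped estimator limits their influence. Concavity then turns estimation error into a quadratic revenue loss. All proofs are in Appendix A.

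**Comparison with the upper bound in [NSW16].** At memory 1, Theorem 1 gives $\tilde O(\sqrt N+m)$ for arbitrary features. The bound in [NSW16] is $O((1+m)\sqrt N/\lambda_{\min})$ for i.i.d. features, where $\lambda_{\min}$ is the smallest eigenvalue of their second-moment matrix.

**A corresponding lower bound.** Both terms in the finite-memory bound are necessary.

**Theorem 2.** *Let $m\ge2$ and $2\le L\le N$, with $N$ larger than an absolute constant. For every policy there is an instance satisfying (A1) and (A2), with memory $L$, fixed features and ranges $[0,1]$, on which*

$$\mathrm{Regret}(N)\ge c\,\Lambda^{-3/2}\min\{N,\sqrt{LN}+mL\}.$$

Persistent noise alone does not prove this, because a seller who tracks that noise can beat a fixed rule. In our construction, hidden demand is also news about future prices. The gain from reacting to it is exactly offset, in expectation, by carryover into those future periods.

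### 3.2 Why the Shocks Must Depend on the Data

Call an experiment *open-loop* if its entire price path is drawn independently of the demand observations. This includes independent shocks around a preset path and randomized switchback schedules.

**Theorem 3.** *Consider $N$ periods of experimentation with constant features, ranges $[0,1]$ and known memory $L\le N$, under (A1) and (A2).*

*(a) Some experiment and estimator achieve $\|\tilde h-h\|_*\le C\Lambda^{3/2}\sqrt{L/N}$ with probability at least $1-N^{-3}$ on every instance.*

*(b) For every open-loop experiment and every estimator, some instance has $\|\tilde h-h\|_*\ge c\min\{1,L/\sqrt{N\Lambda}\}$ with probability at least $1/4$.*

*(c) For unrestricted experiments, statement (b) holds with the bound $c\sqrt{L/(N\Lambda)}$.*

The signs of our shocks remain independent coin flips, which keeps them valid as instruments. Their amplitudes depend on the data, and this saves a factor $L$ in the length of the experiment, up to logarithms.

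## 4 Extension: Long and Unknown Memory

### 4.1 Model and Objectives

An *envelope* is a nonincreasing function $\tau:\{1,2,\dots\}\to[0,1]$. For a policy $\pi$, let $V_\pi(\tau)$ be one plus its worst-case regret over instances satisfying (A1), (A2) and $\tau_h\le\tau$. History-dependent features are allowed here, and the lower bound below uses one. The value $V_\pi(0)$ measures performance without carryover. Define

$$\Phi_B(\tau)=B+N\min_{L\ge1}\{L/B+\tau(L)^2\}.$$

### 4.2 Theoretical Analysis for Long Memory

**Theorem 4.** *Let $m\ge2$, with $N$ larger than an absolute constant. For any policy $\pi$, put $B=V_\pi(0)$. Then*

$$V_\pi(\tau)\ge c\,\Lambda^{-2}\Phi_B(\tau)\quad\text{for every envelope }\tau.$$

*MPS with budget $\min\{\lceil B\rceil,N\}$ has worst-case regret $\tilde O(m\,\Phi_B(\tau))$ for all envelopes simultaneously.*

**Corollary 1.** *Fix $m\ge2$ and allow history-dependent features. The minimax regret for the envelope $\tau$ is*

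$$\tilde\Theta\Big(\min_{L\ge1}\{\sqrt{LN}+N\tau(L)^2\}\Big).$$

*For $\tau(L)=L^{-\alpha}$ with fixed $\alpha>0$, this is $\tilde\Theta(N^{(1+2\alpha)/(1+4\alpha)})$. A policy with worst-case regret $\tilde O(\sqrt N)$ without carryover has worst-case regret $\tilde\Omega(N^{(1+\alpha)/(1+2\alpha)})$ on this envelope, and MPS attains that pair of rates.*

For $\alpha=1$, the optimal exponent is $3/5$. A seller who insists on the $\sqrt N$ guarantee when there is no carryover must accept the exponent $2/3$. In the proof of Theorem 4, the random part of hidden demand is a first-order autoregression and the comparison rules use no future information.

## 5 Conclusion

Randomized shocks remain a remedy for endogeneity when demand has linear memory, but their cost grows with the square root of that memory. Matching their spectrum to observed demand achieves this cost, up to logarithms, without a model of the hidden demand.

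Several questions remain. We have not optimized the logarithmic factors, and our regret lower bounds do not cover a benchmark of constant prices. For general envelopes, we have not determined the rate when features must be fixed or when $m$ grows with $N$. Nonlinear carryover, such as loss aversion, is outside our model.

## A Appendix: Proofs for Theoretical Analysis

For the posted path $p$, define $M=\nabla R(p)=d+H^Tp$. Then $|d_t|\le2$ and $|M_t|\le3$. Expanding the quadratic and using (1) gives, for every path $u$,

$$R(u)-R(p)\le\sum_t\big[M_t(u_t-p_t)-\mu(u_t-p_t)^2\big].\tag{4}$$

In particular, regret never exceeds $3N$.

**Conventions for the lower bounds.** Ranges are $[0,1]$ and unused features are zero. Put $\sigma^2=1/(256\Lambda)$. Each Gaussian construction involves at most $2N$ centered Gaussian variables $\zeta_t,\zeta_t'$ of variance at most $\sigma^2$. Let $\mathcal E$ be the event that all of them lie in $[-1/8,1/8]$. Then

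$$\mathbb P(\mathcal E^c)\le4Ne^{-2\Lambda}\le N^{-7}.$$

On $\mathcal E$, each construction gives a valid instance. We extend the policy to all other histories arbitrarily, with prices in $[0,1]$.

The revenue terms below have $L^2$ norm $O(N)$. By Cauchy–Schwarz, restricting their expectations to $\mathcal E$ changes them by $o(1)$. Worst-case regret is nonnegative, as the instance $h=-e_0/2$, $f_t=1/2$ shows. It is therefore at least $\mathrm E[R(u)-R(p)]-o(1)$ whenever $u$ is a rule in $\Theta$ on $\mathcal E$. We write $\mathbb P_a$ for the law of the observed history in market $a\in\{0,1\}$, and $\mathrm E_a$ for expectation in that market.

### A.1 Proof of Proposition 1

*Proof.* Let $a=\mathrm Ef_t$, $S=\sum_kh_k$ and $k_0=\lceil\sqrt N\rceil$. We may assume $L+2k_0\le N$. Post price 0 for $k_0$ periods and price 1 for $L+k_0$ periods. The first $k_0$ and the last $k_0$ observations give estimates $\tilde a,\tilde S$ with mean squared errors $O(1/k_0)$. Afterwards post a maximizer $\tilde q$ of $\tilde aq+\tilde Sq^2$ on $[0,1]$.

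Let $q^*$ maximize $r(q)=aq+Sq^2$ on $[0,1]$. The first-order condition at $\tilde q$ and $S\le-\mu$ give

$$r(q^*)-r(\tilde q)\le\frac{(|a-\tilde a|+2|S-\tilde S|)^2}{4\mu}.$$

Our expected revenue is thus at least $Nr(q^*)-O(\sqrt N/\mu+L)$.

Every policy earns $\mathrm E\bar R(p)$, where $\bar R(p)=a\mathbf 1^Tp+p^THp$ is concave. All but $2L$ coordinates of $\nabla\bar R(q^*\mathbf 1)$ equal $r'(q^*)$, and $r'(q^*)(p_t-q^*)\le0$. Hence $\bar R(p)\le\bar R(q^*\mathbf 1)+O(L)=Nr(q^*)+O(L)$. □

### A.2 Proof of Theorem 1

*Proof.* Rounding $L$ up to a power of two changes the bound by at most a factor of two. If this $L$ is not in $\mathcal L$, then $B<\Lambda(T+1)\le1297\Lambda^2L$, and the claimed bound exceeds $3N$ for a suitable $C$. So assume $L\in\mathcal L$, and put $\Gamma=\rho_L+3\tau_h(L)$.

*Step 1: the kernel estimate.* By Lemma 5, with probability at least $1-3Be^{-\Lambda}\ge1-N^{-3}$,

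$$D_{L'}(h)\le\rho_{L'}+2\tau_h(L')\quad\text{for all }L'\in\mathcal L.$$

We work on this event. Its complement contributes at most 1 to the regret.

Let $g$ be $h$ truncated to lags below $L$. For $L'\ge L$ we have $D_{L'}(g)\le\rho_{L'}+3\tau_h(L)$. So (3) is at most $\Gamma$ at $(L,g)$, and hence also at $(\tilde L,\tilde h)$. It follows that

$$\rho_{\tilde L}\le\Gamma,\qquad m\tilde L\le N\Gamma^2.\tag{5}$$

Take $L'=\max\{L,\tilde L\}$. Then $\rho_{L'}\le\Gamma$, and both $D_{L'}(\tilde h)$ and $D_{L'}(g)$ are at most $2\Gamma$. The kernel $\tilde h-g$ has memory $L'$, so Lemma 6 gives $\|\tilde h-g\|_*\le8\Gamma$. Thus $\|\tilde h-h\|_*\le9\Gamma$.

Set $p_t=0$ for $t>N$, so that all updates are defined. Since $|(H^Tp)_t|\le1$, clipping cannot increase the error in $\tilde M_t$. By (1),

$$\sum_{t>B}(M_t-\tilde M_t)^2\le\|(H-\tilde H)^Tp\|^2\le81N\Gamma^2.\tag{6}$$

*Step 2: the pricing rule.* Fix $\theta\in\Theta$ and let $u=X\theta$. Expanding the update gives

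$$\|\theta'_{t+\tilde L}-\theta\|_{A_t}^2=\|\theta_t-\theta\|_{A_t^-}^2+(u_t-p_t)^2-\frac2\mu\tilde M_t(u_t-p_t)+\frac{\tilde M_t^2}{\mu^2}x_t^TA_t^{-1}x_t.$$

Because $\theta$ is feasible, projection gives $\|\theta_t-\theta\|_{A_t^-}\le\|\theta_t'-\theta\|_{A_t^-}$. The squared distances therefore telescope along each residue class modulo $\tilde L$, starting from $N^{-2}\|\theta\|^2\le1$. Also,

$$x_t^TA_t^{-1}x_t=1-\frac{\det A_t^-}{\det A_t}\le\log\frac{\det A_t}{\det A_t^-}.$$

These terms sum to at most $m\log(1+N^3)\le m\Lambda$ in each class. Using $|\tilde M_t|\le3$, we obtain

$$\sum_{t>B}\Big[\tilde M_t(u_t-p_t)-\frac\mu2(u_t-p_t)^2\Big]\le\tilde L\Big(\frac\mu2+\frac{9m\Lambda}{2\mu}\Big)\le\frac{5\Lambda m\tilde L}{\mu}.\tag{7}$$

This inequality is pathwise and holds for all $\theta\in\Theta$ at once. It therefore allows history-dependent features.

*Step 3: combining the bounds.* The first $B$ terms of (4) total at most $3B$. For the others, use

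$$(M_t-\tilde M_t)(u_t-p_t)-\frac\mu2(u_t-p_t)^2\le\frac{(M_t-\tilde M_t)^2}{2\mu}.$$

Equations (5)–(7) give $R(u)-R(p)\le3B+C\Lambda N\Gamma^2/\mu$. Since $T\ge B/(2\Lambda)$,

$$N\Gamma^2\le C\Big(\frac{\Lambda^4LN}{\delta^2B}+mL+N\tau_h(L)^2\Big).$$

This proves the theorem. □

### A.3 Proof of Theorem 2

*Proof.* We prove the two terms separately.

**The term $\sqrt{LN}$.** Put

$$\ell=\min\{L-1,\lfloor N/\Lambda^2\rfloor\},\qquad \epsilon^2=\sqrt{\ell/(N\Lambda)}.$$

For large $N$ we have $1\le\ell\le N/2$ and $\epsilon\le1/8$. Moreover, $\ell/(\epsilon^2N)\le\Lambda^{-1/2}=o(1)$. Let $w$ be uniform on lags $0,\dots,\ell-1$. Market $a$ has kernel

$$h^a=-\tfrac12e_0+\tfrac18e_\ell+a\epsilon w,$$

which has memory $L$ and satisfies (A2) with $\mu=1/4$.

Let $\eta_t,\eta_t'$ be independent $N(0,\sigma^2\ell)$ variables. Set $\zeta=W\eta$ and $\zeta'=W\eta'$, with value zero at nonpositive indices. Define

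$$q_t=\tfrac12+\zeta_{t-\ell}+\zeta'_{t-\ell},\qquad x_t=(1,q_t),\qquad f=-H^aq+\tfrac12q-\tfrac1{16}\mathbf 1-\tfrac18\zeta.$$

On $\mathcal E$, we have $q_t\in[1/4,3/4]$ and $|f_t|\le1$. With $y=p-q$, demand is

$$d=H^0y+\tfrac12q-\tfrac1{16}\mathbf 1+W(a\epsilon y-\eta/8).\tag{8}$$

For $t\le N-\ell$, substitution gives

$$(\nabla R(q))_t=\tfrac18\zeta'_t+a\epsilon(W^Tq)_t.$$

In the last $\ell$ coordinates, the term $\zeta_t'/8$ is replaced by $-1/16-\zeta_t/8$.

The deviation $y_t$ is a function of the seller's coins, $\eta$, and $\eta'_1,\dots,\eta'_{t-\ell}$. It is therefore independent of $\zeta'_t$. For $v=y$, and also for $v=b\mathbf 1$ with constant $b\in[0,1]$, it follows that

$$\mathrm E_a[R(q+v)-R(q)]=\mathrm E_a[a\epsilon q^TWv+v^TH^av]+O(\ell).\tag{9}$$

Suppose that the worst-case regret is at most $c_1\epsilon^2N$, where $c_1$ is a small absolute constant. In market 0, (9) gives $\mathrm E_0\|y\|^2\le5c_1\epsilon^2N$ for large $N$.

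Condition on $\eta+\eta'$, which determines the features and has the same law in both markets. The $\eta_t$ remain independent Gaussians, now with variance $\sigma^2\ell/2$. The matrix $W$ is lower triangular and invertible. By (8), observing demand is equivalent to observing $a\epsilon y_t-\eta_t/8$ in sequence. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{64\epsilon^2}{\sigma^2\ell}\,\mathrm E_0\|y\|^2\le5\cdot2^{14}c_1.$$

Lemma 7 therefore applies if $c_1$ is small enough.

In market 1, compare with $u=q+b\mathbf 1$, where $b=\epsilon/16$. On $\mathcal E$ this rule is feasible, $q^TW\mathbf 1\ge N/8$, and $q^TWy\le\sqrt N\|y\|$. Applying (9) twice and then Lemma 7 gives

$$\begin{aligned}
\mathrm E_1[R(u)-R(p)]&\ge\frac{\epsilon bN}{8}-b^2N+\mathrm E_1\Big[\tfrac14\|y\|^2-\epsilon\sqrt N\|y\|\Big]-O(\ell)\\
&\ge(2^{-8}-2^{-12}-o(1))\,\epsilon^2N.
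\end{aligned}$$

This is a contradiction for small $c_1$. The worst-case regret is thus at least $c_1\epsilon^2N\ge c\Lambda^{-3/2}\sqrt{LN}$.

**The term $mL$.** If $m=2$ or $L>N/2$, the first part already proves the theorem. Otherwise let $\ell=L-1$ and $k=\min\{m-1,\lfloor N/\ell\rfloor\}\ge2$. Use the kernel $h=-e_0/2+e_\ell/8$, and put $Q=-(H+H^T)\succeq\frac34I$. Divide the first $k\ell$ periods into $k$ blocks of length $\ell$. The features are the intercept and the block indicators.

Let $Q_0$ be the $k\times k$ tridiagonal matrix with diagonal entries 1 and adjacent entries $-1/8$. Its Neumann series shows that $Q_0^{-1}$ is entrywise nonnegative, has row sums at most $4/3$, and satisfies $(Q_0^{-1})_{j,j+1}\ge1/8$.

Draw a vector $\chi$ of $k$ independent uniform signs, and set $v=Q_0^{-1}\chi/4$. Let $u_t=1/2+v_j$ on block $j$, and $u_t=1/2$ after the last block. Put $f=Qu$. Then $u$ is a feasible linear rule, $|f_t|\le1$, and

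$$R(u)-R(p)=\tfrac12(u-p)^TQ(u-p)\ge\tfrac38\|u-p\|^2.$$

On block $j$ we have $f_t=\frac12(Q\mathbf 1)_t+\chi_j/4$. Prices in that block thus depend only on $\chi_1,\dots,\chi_j$ and the seller's coins. For $j<k$, the coefficient of $\chi_{j+1}$ in $v_j$ is at least $1/32$. So $\mathrm E(u_t-p_t)^2\ge2^{-10}$ in $(k-1)\ell$ periods, and the regret is at least $c\min\{mL,N\}$. □

### A.4 Proof of Theorem 3

*Proof.* (a) If $N<1296\Lambda L$, the estimate $\tilde h=0$ suffices. Otherwise run Probe$(L,N)$ with $\delta=1/2$, and minimize $D_L$ over kernels of memory $L$. Lemma 6 gives $\|\tilde h-h\|_*\le4D_L(h)$, and Lemma 5 gives the result.

(b) Let $\ell=\lceil L/2\rceil$. For $r=0,\dots,\ell-1$, define the kernel $w_k^{(r)}=\ell^{-1}\cos(2\pi rk/\ell)$ on lags $0\le k<\ell$. With $p_t=0$ for $t\le0$, the discrete Parseval identity gives

$$\sum_r\|W^{(r)}p\|^2\le\sum_t\frac1\ell\sum_{k<\ell}p_{t-k}^2\le N.$$

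The law of $p$ is fixed in advance, so some $w=w^{(r)}$ satisfies $\mathrm E\|Wp\|^2\le N/\ell$.

For $\epsilon\le1/4$, consider the kernels $h^a=-e_0/2+a\epsilon\,w*w$. They satisfy (A2) and have memory $L$. Since $|\hat w(2\pi r/\ell)|\ge1/2$, their distance in $\|\cdot\|_*$ is at least $\epsilon/4$.

Take $f=\zeta=W\eta$, with independent $\eta_t\sim N(0,\sigma^2\ell)$. Given $p$, observing $d$ is equivalent to observing $\eta+a\epsilon Wp$. Hence

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\epsilon^2N}{2\sigma^2\ell^2}.$$

Choose $\epsilon=\min\{1/4,\sigma\ell/(2\sqrt N)\}$. Pinsker's inequality bounds the total variation distance by $1/4$. In one of the two markets, the error is therefore at least $\epsilon/8$ with probability at least $3/8$. Removing $\mathcal E^c$ and fixing $f$ proves (b).

(c) Let $w$ be uniform on lags $0,\dots,L-1$. Use $h^a=-e_0/2+a\epsilon w$ and $f=\zeta=W\eta$, with independent $\eta_t\sim N(0,\sigma^2L)$. The kernels are at distance $\epsilon$, and the observations are equivalent to $\eta_t+a\epsilon p_t$. For any experiment, the relative entropy is at most $\epsilon^2N/(2\sigma^2L)$. Take $\epsilon=\frac\sigma2\sqrt{L/N}$ and conclude as in (b). □

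### A.5 Proof of Theorem 4 and Corollary 1

*Proof.* The upper bound follows from Theorem 1, because $mL\le mLN/B$ for $B\le N$. For $B>N$, use the bound $3N$.

For the lower bound, note that $B\ge1$ and $V_\pi(\tau)\ge B$. Let $L$ be the smallest positive integer with $\tau(L)^2\le L/B$. Then

$$L\le\lceil B\rceil,\qquad \Phi_B(\tau)\le B+2LN/B.$$

Put $\epsilon^2=c_2L/(B\Lambda^2)$ for a small absolute constant $c_2$. Then $\epsilon\le1/4$. If $L\ge2$, minimality of $L$ also gives $\epsilon\le\tau(L-1)$.

It suffices to prove $V_\pi(\tau)\ge c\epsilon^2N$. Since $V_\pi(\tau)\ge B$, we may assume $2B\le c_0\epsilon^2N$, with $c_0$ from Lemma 7. In particular, $L\le N$.

*The markets.* Set

$$\ell=\max\{1,\lfloor L/\Lambda\rfloor\},\qquad \beta_0=1-1/\ell,\qquad \beta_1=\beta_0(1-\epsilon/\ell).$$

Let $w_k=\beta_1^k/\ell$ for $0\le k<L$, with $0^0=1$, and let $w_k=0$ otherwise. Then

$$L/(2\Lambda)\le\ell\le N/2,\qquad \sum_kw_k\le1,\qquad \beta_1^L\le N^{-4}.$$

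Also, $\sum_{k<\ell}w_k\ge\beta_1^{\ell-1}\ge3/(4e)>1/4$, so $\mathbf 1^TW\mathbf 1\ge N/8$.

Let the $\eta_t$ be independent $N(0,\sigma^2/\ell)$ variables. In market $a$, put $\zeta_0=0$ and

$$h^a=-\tfrac12e_0+a\epsilon w,\qquad \zeta_t=\beta_a\zeta_{t-1}+\eta_t,\qquad f=\tfrac12\mathbf 1+\zeta-\tfrac{a\epsilon}2W\mathbf 1.$$

Each $\zeta_t$ has variance at most $\sigma^2$. Both kernels satisfy (A2). Market 0 has no carryover, and $\tau_{h^1}\le\tau$.

Write $\tilde p_t=p_t-1/2$, with $\tilde p_t=0$ for $t\le0$. Define the observable quantity

$$z_t=d_t+(p_t-1)/2=\zeta_t+a\epsilon(W\tilde p)_t,\qquad z_0=0.$$

Both markets use the features $x_t=(1,z_{t-1})$. On $\mathcal E$, we have $|f_t|\le1$ and $|z_t|\le1/4$ for every price path. Let $q_t=1/2+\beta_0z_{t-1}$ and $y=p-q$. Direct substitution gives

$$z_t=\beta_0z_{t-1}+\eta_t+a\Delta_t,\qquad \Delta_t=\frac\epsilon\ell\big(y_t-\beta_1^L\tilde p_{t-L}\big).\tag{10}$$

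In particular, $\|\Delta\|\le(\epsilon/\ell)(\|y\|+N^{-3})$.

*Revenue.* Demand under another path $u$ would be $\frac12\mathbf 1+z-\frac12u+a\epsilon W(u-p)$. For $u=q+b\mathbf 1$, this and (10) give

$$R(u)-R(p)=\tfrac12\|y\|^2-\tfrac12Nb^2+(\eta+a\Delta)^T(b\mathbf 1-y)+a\epsilon\,u^TW(b\mathbf 1-y).\tag{11}$$

The term containing $\eta$ has mean zero, since $y_t$ is determined before $\eta_t$. Taking $a=b=0$ gives $\mathrm E_0\|y\|^2\le2B\le c_0\epsilon^2N$.

*Information.* By (10) and the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\ell}{2\sigma^2}\mathrm E_0\|\Delta\|^2\le\frac{3\epsilon^2B}{\sigma^2\ell}\le1536\,c_2.$$

Lemma 7 therefore applies for small $c_2$.

In market 1, take $b=\epsilon/32$. On $\mathcal E$ we have $u_t\in[1/4,1]$, so the rule is feasible and

$$u^TW\mathbf 1\ge N/32,\qquad |u^TWy|\le\sqrt N\|y\|,$$

$$|\Delta^T(b\mathbf 1-y)|\le\tfrac14\|y\|^2+\epsilon\sqrt N\|y\|+o(1).$$

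Substituting in (11) and applying Lemma 7 gives

$$\mathrm E_1[R(u)-R(p)]\ge2^{-11}\epsilon^2N+\mathrm E_1\Big[\tfrac14\|y\|^2-2\epsilon\sqrt N\|y\|\Big]-o(1)\ge2^{-12}\epsilon^2N-o(1).$$

This proves Theorem 4.

For Corollary 1, the inequality $B+LN/B\ge2\sqrt{LN}$ gives the minimax lower bound. Theorem 1 with $B=\min\{\lceil\sqrt{LN}\rceil,N\}$, together with the bound $3N$, gives the upper bound. For $\tau(L)=L^{-\alpha}$, the minimizing $L$ has order $N^{1/(1+4\alpha)}$. Finally, for this envelope, $\Phi_B(\tau)$ has order $B+NB^{-2\alpha/(1+2\alpha)}$. The second term decreases in $B$, and it equals $N^{(1+\alpha)/(1+2\alpha)}$ at $B=\sqrt N$. □

### A.6 Lemmas

**Lemma 5 (Accuracy of a probe).** *Assume (A1) and $\sum_k|h_k|\le1$. Conditionally on any history before Probe$(L,T)$, with probability at least $1-3Te^{-\Lambda}$,*

$$D_L(h)\le\frac{600\Lambda^{3/2}}{\delta}\sqrt{\frac LT}+2\tau_h(L).$$

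*Proof.* We analyze the process in which shocks are not clipped. It agrees with the algorithm on the event that no shock exceeds $\delta$ in absolute value.

*Feasibility.* If no shock before round $j$ has exceeded $\delta$, then all earlier demands lie in $[-2,2]$. Parseval's identity gives $\sum_r|Y_{lr}|^2\le4n$ for $l<j$. Hence

$$\sum_r\lambda_{jr}\le n/2+1+n\le2n.$$

By Hoeffding's inequality, each shock of round $j$ exceeds $\delta$ with conditional probability at most $2\exp(-\delta^2/(4\gamma^2))=2e^{-\Lambda}$. Considering the first round with such a shock, we see that the two processes agree except with probability $2Te^{-\Lambda}$.

*Symmetry.* Fix $r$ and define

$$v_r=\frac1{n\nu_r}\sum_{s=0}^{n-1}e^{-\mathrm i\omega_rs}\sum_{k=0}^{s+n}h_k\cos(\omega_r(s-k)).$$

If the inner sum ran over all $k\ge0$, this expression would equal $\hat h(\omega_r)$. Therefore

$$|v_r-\hat h(\omega_r)|\le2\tau_h(L),\qquad |v_r|\le2\le K.$$

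By the linearity of (2), the contribution of $\xi_{jr}$ to $Y_{jr}$ is $\xi_{jr}\gamma\nu_r\sqrt{\lambda_{jr}}\,v_r$. Thus

$$Z_{jr}=v_r+\xi_{jr}U_{jr},$$

where $U_{jr}$ is determined by the signs of earlier rounds and the other signs of round $j$. Reveal $\xi_{jr}$ last in each round, and put

$$\Psi(z)=\sum_j\mathrm{clip}_{3K}(\mathrm{Re}\,Z_{jr}-z).$$

Clipping is an odd function, so $\Psi(\mathrm{Re}\,v_r)=\sum_j\xi_{jr}\,\mathrm{clip}_{3K}(\mathrm{Re}\,U_{jr})$ is a sum of bounded martingale differences. By Azuma's inequality,

$$|\Psi(\mathrm{Re}\,v_r)|\le3K\sqrt{2J\Lambda}\tag{12}$$

except with probability $2e^{-\Lambda}$. A union bound over frequencies and over real and imaginary parts costs at most $4(n/2+1)e^{-\Lambda}\le Te^{-\Lambda}$. From now on, assume that all these bounds hold and that no shock exceeds $\delta$.

*Counting quiet rounds.* Call round $j$ noisy if $|Y_{jr}|^2>4\Lambda\lambda_{jr}$, and quiet otherwise. The condition on $T$ gives $J\ge81\Lambda$. A noisy round therefore multiplies the weight by at least

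$$1+\Lambda/J\ge e^{\Lambda/(2J)}.$$

The weight starts at 1, never decreases, and ends at most at $1+n\le2N\le e^{\Lambda/4}$. So at most $J/2$ rounds are noisy. In each quiet round,

$$|Z_{jr}|\le4\sqrt\Lambda/\gamma=K.$$

*Locating the root.* Every summand of $\Psi$ is nonincreasing. The summand of a quiet round has slope $-1$ on $[-2K,2K]$. So $\Psi$ decreases at rate at least $J/2$ on that interval.

Let $\varepsilon=9K\sqrt{\Lambda/J}\le K$. Then $\mathrm{Re}\,v_r\pm\varepsilon\in[-2K,2K]$, and $J\varepsilon/2$ exceeds the right side of (12). Hence

$$\Psi(\mathrm{Re}\,v_r-\varepsilon)>0>\Psi(\mathrm{Re}\,v_r+\varepsilon).$$

Every root lies between these two points, and the same argument applies to the imaginary part. Since $J\ge T/(32L)$,

$$|\tilde v_r-v_r|\le\sqrt2\,\varepsilon\le\frac{600\Lambda^{3/2}}\delta\sqrt{\frac LT}.$$

Adding the bound on $|v_r-\hat h(\omega_r)|$ completes the proof. □

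**Lemma 6 (From the grid to all frequencies).** *If $g$ is a real kernel of memory $L$, then*

$$\|g\|_*\le2\max_{0\le r\le4L}|\hat g(2\pi r/(8L))|.$$

*Proof.* By conjugate symmetry, the maximum equals that over the full grid of $8L$ frequencies. Every frequency is within $\pi/(8L)$ of this grid. Bernstein's inequality for trigonometric polynomials of degree at most $L$ gives $\sup|\hat g'|\le L\|g\|_*$. Hence $\|g\|_*$ is at most the grid maximum plus $(\pi/8)\|g\|_*$. □

**Lemma 7 (Two close markets).** *There is an absolute constant $c_0>0$ with the following property. If $y$ is a function of the observed history, $\mathrm E_0\|y\|^2\le c_0\epsilon^2N$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le c_0$, then*

$$\mathrm E_1\Big[\tfrac14\|y\|^2-2\epsilon\sqrt N\|y\|\Big]\ge-2^{-12}\epsilon^2N.$$

*Proof.* The integrand is always at least $-4\epsilon^2N$. It is at least $-2^{-13}\epsilon^2N$ when $\|y\|\le2^{-14}\epsilon\sqrt N$. By the inequalities of Markov and Pinsker, the complementary event has $\mathbb P_1$-probability at most $2^{28}c_0+\sqrt{c_0/2}$. Choose $c_0$ so that this is at most $2^{-15}$. □
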